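# Grid Point Approximation for Single-Index Models: The Curse of Dimensionality in Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-index regression function can be estimated at the univariate rate $N^{-2s/(2s+1)}$ for any fixed number $p\ge2$ of covariates. We study how many bits each machine must send to retain this rate when the $N$ observations are allocated arbitrarily, possibly according to their responses, to two or more machines holding $n$ each. We assume a bounded response, a design density bounded above and below, and a link of Hölder smoothness $s>1$. Let $J_N\approx N^{1/(2s+1)}$ be the size of the optimal univariate grid. The following costs are necessary and sufficient up to logarithmic factors.

First, one round costs $\min(J_N^p,n)$ bits. For $p\ge 2s+1$, a one-shot method must therefore send about as much as the raw data. Second, if the slope of the link exceeds a fixed constant somewhere, a bounded number of rounds reduces the cost to $\min(J_N,n)$. Two rounds suffice when $p<s(2s-1)$. Third, without this slope condition, the cost with unlimited interaction is $J_N^{p-1}$, provided that $p<2s+1$ and $n\ge J_N^p$.

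## 1 Introduction

The single-index model $E(Y\mid X)=g(\theta^\top X)$ is a standard way to avoid the curse of dimensionality. An unrestricted regression function of smoothness $s$ in $p$ variables has minimax squared error of order $N^{-2s/(2s+p)}$ (Stone, 1982). Under the single-index model the error is of order $N^{-2s/(2s+1)}$, as if $\theta$ were known (Gaïffas and Lecué, 2007).

Large samples are often stored on many machines, and they need not have been allocated at random. Gao, Pan, Li, Zhang and Wang (2024) address this situation with grid point approximation (GPA). Each machine reports local moments on a fixed grid, and a central machine adds them. The method uses one round, its output does not depend on the allocation, and prediction needs no further communication. For a twice differentiable curve, slightly more than $N^{1/5}$ grid points suffice. The authors close by asking for an extension to semiparametric models, beginning with the single-index model. The obstacle is that the right grid lies along $\theta$, which is unknown when the messages are sent.

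Communication lower bounds for nonparametric estimation have been developed mainly for random allocation. See Zhu and Lafferty (2018), Szabó and van Zanten (2020), Cai and Wei (2022), Zaman and Szabó (2022), and Yuan, Guo and Huang (2025). Interaction is known to help with unknown smoothness (Kal et al., 2025) and with data split by variables (Liu, 2021).

The closest results concern sparse mean vectors. Braverman et al. (2016) show that communication can scale with the ambient dimension despite sparsity. Acharya, Canonne, Sun and Tyagi (2022) prove a polynomial gap between interactive and noninteractive protocols under block sparsity. In those problems the machines have identically distributed data, and the difficulty is that each local sample is too weak to reveal the structure. That mechanism does not apply when a machine holds half of the data.

We show that arbitrary allocation brings back the curse of dimensionality, already with two machines. Write $J_N=\lceil N^{1/(2s+1)}\rceil$, and call a link *regular* if its slope exceeds a fixed constant in absolute value somewhere. Under conditions (C1)–(C2) below, the table gives the bits per machine that are necessary and sufficient for the rate $N^{-2s/(2s+1)}$, up to logarithmic factors.

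| Rounds | Links | Bits per machine | Range |
|---|---|---|---|
| one | regular, or all | $\min(J_N^p,n)$ | all $p\ge2$ |
| two | regular | $\min(J_N,n)$ | $p<s(2s-1)$ |
| at least a constant $k(s,p)$ | regular | $\min(J_N,n)$ | all $p\ge2$ |
| unlimited | all | $J_N^{p-1}$ | $p<2s+1$, $n\ge J_N^p$ |

The first row rules out every one-round extension of GPA that keeps the univariate cost, unless that cost is already about the size of the local sample. It applies to arbitrary messages, and it holds even for increasing links that are nearly linear. With $s=2$ and $p=5$, for example, one round requires $n$ bits per machine and two rounds require at most $N^{1/5}$, up to logarithms.

Section 2 introduces the model and treats one round. Section 3 treats additional rounds. Section 4 concludes, and the appendices contain all proofs.

## 2 The Main Methodology

### 2.1 Model and Notations

Let $(X_i,Y_i)$, $1\le i\le N$, be independent and identically distributed, with $X_i\in[0,1]^p$, $p\ge2$, and
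$$\mu(x)=E(Y_i\mid X_i=x)=g(\theta^\top x),\qquad |\theta|=1 .$$
Here $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]^p$. The following conditions are used.

**(C1) (Smoothness)** Let $s>1$ and $\nu=\lceil s\rceil-1$. On $[-\sqrt p,\sqrt p]$, the functions $g,\dots,g^{(\nu)}$ are bounded by $L$, and $g^{(\nu)}$ is $(s-\nu)$-Hölder with constant $L$.

**(C2) (Response and Design)** We have $|Y_i|\le1$, and $X_i$ has a density $f$ with $1/\bar f\le f\le \bar f$.

**(C3) (Regular Link)** We have $\max_{x\in[0,1]^p}|g'(\theta^\top x)|\ge\kappa$, where $0<\kappa\le\min(1,L)/(32\sqrt p)$ is fixed.

Let $\mathcal P$ be the class of laws satisfying (C1)–(C2), and let $\mathcal P_\kappa$ be the subclass satisfying (C3). In these classes $f$ is unknown and need not be smooth. A superscript $U$ denotes the subclass with uniform design.

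The sample is divided among $M\ge2$ machines, each holding $n=N/M$ observations. An *allocation* is any rule for doing so. It may be randomized, and it may depend on the data and their law.

In a *protocol*, the machines share a random seed and write bits that everyone can read. The seed and the earlier bits determine who writes next. Each machine writes at most $B\ge1$ bits. The central machine holds no data and computes $\hat\mu$ from the seed and the transcript. In a $k$-round protocol the machines send messages simultaneously $k$ times. In particular, a one-round message depends only on the local data and the seed. Define
$$R_k(\mathcal P,B)=\inf_{k\text{-round protocols}}\ \sup_{P\in\mathcal P}\ \sup_{\text{allocations}}E\|\hat\mu-\mu\|^2 ,$$
and let $R_\infty$ denote the infimum over all protocols.

Constants, including those in $\lesssim$ and $\gtrsim$, depend only on $(p,s,L,\bar f,\kappa)$. All statements concern sufficiently large $N$, uniformly in $M$ and $B$. Put
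$$h=1/J_N,\qquad \rho=h^s,\qquad q=\min(p,2s+1).$$
Without communication constraints, the minimax risk over each of these classes has the classical univariate order $\rho^2\asymp N^{-2s/(2s+1)}$. We call this the *global rate*.

### 2.2 Grid Point Protocols with One Round

We use a local polynomial form of the grid statistics. The *moments* of a cell $C\subset[0,1]^p$ are
$$\sum_{i:X_i\in C}X_i^\alpha\quad(|\alpha|\le2\nu),\qquad \sum_{i:X_i\in C}Y_iX_i^\alpha\quad(|\alpha|\le\nu),$$
where $\alpha$ is a multi-index of order $|\alpha|$. They are sums over machines, so they do not depend on the allocation.

Fix a $\rho$-net of the links in (C1) for the supremum norm, and a $\rho$-net of the unit sphere. Let $\mathcal N$ be their product. Then $\log|\mathcal N|\lesssim J_N$ (Kolmogorov and Tikhomirov, 1959).

Given a partition $\mathcal C$ of the cube and a set $\Theta$ of directions, the step $\mathrm{Fit}(\mathcal C,\Theta)$ proceeds as follows. The machines send their moments for all cells. The central machine takes each $(g,\theta)\in\mathcal N$ with $\theta\in\Theta$ and, on every cell, replaces $g(\theta^\top x)$ by its Taylor polynomial of degree $\nu$ at a point of that cell. It selects the pair whose piecewise polynomial has the smallest residual sum of squares. The moments determine this choice.

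In one round, we can take $\mathcal C$ to be the $J_N^p$ cubes of side $h$ and $\Theta$ to be the whole sphere. This grid is $p$-dimensional but uses the univariate bandwidth. The next theorem shows that, up to logarithms, the better of this grid and the raw data is optimal.

**Theorem 1.**

*(a) For every $B\ge1$,*
$$R_1(\mathcal P^U_\kappa,B)\gtrsim\min\Big\{(NB\log N)^{-\frac{2s}{2s+q+1}},\ (MB\log N)^{-\frac{2s}{2s+1}}\Big\}.$$
*In particular, attaining the global rate in one round requires $B\gtrsim\min(J_N^p,n)/\log N$.*

*(b) If $B\ge C\min(J_N^p,n)\log N$, then $R_1(\mathcal P,B)\lesssim\rho^2$.*

*(c) If $p\le2s+1$ and $B\ge J_N$, then*
$$R_1(\mathcal P^U,B)\lesssim(\log N)^2\Big[\rho^2+\min\Big\{(NB)^{-\frac{2s}{2s+p+1}},\ (MB)^{-\frac{2s}{2s+1}}\Big\}\Big].$$

The proof is in Appendix A.2. Parts (a) and (c) identify the one-round minimax risk up to logarithms when the design is uniform, $p\le 2s+1$ and $B\ge J_N$. The first term of the minimum is the unrestricted nonparametric rate in dimension $p+1$ with $NB$ observations.

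The allocation is what makes one round expensive. If $M$ is bounded and the allocation is random, one machine can fit the model to its own data and name an element of $\mathcal N$. This attains the global rate with $O(J_N)$ bits.

The lower bound rests on cancellation. At resolution $1/J$ there are about $J^{p-1}$ nearly orthogonal families of ridge functions, each with $J$ coefficients. One group of machines sees a superposition of ridges in many of these directions. The other group sees the negatives of all but one. The pooled data then follow a single-index model exactly. Only the first group has information on the surviving coefficients, and it cannot tell which ridge survives.

## 3 Some Extensions

### 3.1 A Second Round

For a regular link, the direction can be learned cheaply before the grid is chosen.

In the first round, use cubes of side $w\asymp(\log N/N)^{1/(2s+p)}$. Keep only those that meet an axis-parallel line through a point of $r\mathbb Z^p$, where $r$ is a small constant. There are $O(1/w)$ such cubes. The central machine fits a polynomial of degree $\nu$ on each by least squares. It then chooses the element $(\hat g,\hat\theta)$ of $\mathcal N$ that is uniformly closest to these fits along the lines.

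A later round, at resolution $\delta$, runs $\mathrm{Fit}$ with
$$\mathcal C=\big\{\{x:j\delta\le\hat\theta^\top x<(j+1)\delta\}:j\in\mathbb Z\big\},\qquad\Theta=\{\theta:|\theta-\hat\theta|\le\delta\},\tag{1}$$
and updates $(\hat g,\hat\theta)$. Refining neighborhoods along an estimated index follows Hristache, Juditsky and Spokoiny (2001).

**Theorem 2.** *There is $k=k(s,p)$, with $k=2$ when $p<s(2s-1)$, such that $R_k(\mathcal P_\kappa,B)\lesssim\rho^2$ whenever $B\ge C\min(J_N,n)\log N$. Conversely, $R_\infty(\mathcal P^U_\kappa,B)\lesssim\rho^2$ requires $B\gtrsim\min(J_N,n/\log N)$.*

The proof is in Appendix A.3. The converse is the familiar univariate cost, and it is included for completeness.

### 3.2 Links That May Be Weak

Without (C3), the link may consist only of small, rapid oscillations. Finding its direction is then expensive, however many rounds are allowed.

**Theorem 3.**

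*(a) For every $B\ge1$,*
$$R_\infty(\mathcal P^U,B)\gtrsim\min\Big\{(NB\log N)^{-\frac{2s}{2s+q}},\ (MB\log N)^{-1}\Big\}.$$
*In particular, attaining the global rate requires $B\gtrsim\min(J_N^p,n)/(J_N\log N)$.*

*(b) If $p<2s+1$ and $B\ge CJ_N^{p-1}(\log N)^3$, a protocol with $O(\log N)$ rounds has risk $O(\rho^2)$ over $\mathcal P$ under every allocation.*

The proof and the protocol are in Appendix A.4. When $p<2s+1$ and $n\ge J_N^p$, the two parts match up to logarithms. Interaction then saves exactly one factor of $J_N$. Each candidate direction must still be screened, but its $J_N$ coefficients need not be sent.

## 4 Concluding Remarks

For the single-index model, a protocol cannot in general combine four features of univariate GPA: one round, arbitrary allocation, univariate message length and the global rate. For regular links, it is enough to give up the first. For general links with $p\ge3$ and large local samples, no number of rounds restores the univariate cost.

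Our hard instances have binary responses and response-dependent allocations. We make no claim for a known Gaussian error law or for allocations based on the covariates alone. Two gaps also remain. The full one-round risk curve is matched only for uniform design, $p\le2s+1$ and $B\ge J_N$. The interactive cost for general links is matched only for $p<2s+1$ and $n\ge J_N^p$.

# Appendix

## A Proofs of the Theorems

Two conventions apply to all upper bounds. Transmitted numbers are truncated at $\pm N^{C}$ and rounded to multiples of $N^{-C}$, so each costs $O(\log N)$ bits. For large $C$, this changes every quantity used below by at most $N^{-2}$ on the events considered. Final estimates are clipped to $[-1,1]$, so exceptional events of probability $O(1/N)$ add only $O(1/N)$ to the risk.

In the lower bounds we may assume $B\le N$. For larger $B$, the stated risk bounds are below the global rate and the stated conditions on $B$ hold trivially.

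### A.1 A Common Lower Bound

**Proposition A.** *Let $J\le N$ and $D$ be positive integers with $D\le J^{p-1}$ and $D\log N\le J^{2s}$. Put*
$$\Gamma=BJ^{-2s}\,(N/J+MD\log N).$$

1. *If $\Gamma\le3DJ$, then $R_1(\mathcal P_\kappa^U,B)\gtrsim J^{-2s}$.*
2. *If $D=1$ and $\Gamma\le3J$, then $R_\infty(\mathcal P_\kappa^U,B)\gtrsim J^{-2s}$.*
3. *If $\Gamma\le3D$, then $R_\infty(\mathcal P^U,B)\gtrsim J^{-2s}$.*

**Proof.**

**Step 1 (ridges).** Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$, with $|\psi|\le1$, and with vanishing moments of orders $0,\dots,p-1$. Define the $1$-periodic functions
$$\psi_j(t)=\sum_{l\in\mathbb Z}\psi\{J(t-l)-j\},\qquad 0\le j<J .$$
Their supports are disjoint. Choose $A\subset\{0,\dots,J-1\}^{p-1}$ with $|A|=D$. For $a\in A$ and $x=(x_1,x')$, put
$$\phi_{aj}(x)=\psi_j(x_1+a^\top x'/J).$$
This is a function of $\theta_a^\top x$, where $\theta_a$ is the unit vector in the direction $(1,a/J)$. For $u=(u_{aj})$, write
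$$F_{u,a}=\sum_ju_{aj}\phi_{aj},\qquad F_u=\sum_{a\in A}F_{u,a}.$$

Let the $u_{aj}$ be independent and uniform on $[-\tau,\tau]$, where $\tau=c_1J^{-s}$ and $c_1$ is a small constant. The $k$th derivative of the link of $F_{u,a}$ is $O(\tau J^k)$ for $k\le\nu+1$. Hence this link satisfies (C1) with constant $O(c_1)$.

For fixed $x$, the value $F_u(x)$ is a sum of $D$ independent centered terms bounded by $\tau$. Since $D\tau^2\le c_1^2/\log N$, Hoeffding's inequality gives
$$P\{|F_u(x)|>1/8\}\le2N^{-1/(128c_1^2)}.$$
The Lipschitz constant of $F_u$ is $O(N^p)$. Call $u$ *good* if $\sup|F_u|\le1/4$. For small $c_1$, a union bound over a net of polynomial size shows that $u$ is good with probability at least $1-1/N$.

Fix also a smooth function $\chi$ with $|\chi|\le1/2$, $|\chi'|\le1$, and $\chi(t)=t$ for $|t|\le1/4$.

**Step 2 (allocation).** Let $m_1,m_2:[0,1]^p\to[-1,1]$. Give each observation an independent type $1$, $2$ or $0$, with probabilities $1/8$, $1/8$ and $3/4$. Draw $X$ uniformly. Draw $Y\in\{-1,1\}$ with conditional mean $m_1(X)$, $m_2(X)$ or $0$, according to the type. The pooled observations are independent and identically distributed, with regression function $(m_1+m_2)/8$.

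Group 1 consists of the first $\lfloor M/2\rfloor$ machines, and group 2 of the others. Each group has at least $N/3$ places. Except with probability $O(e^{-cN})$, all type 1 observations fit into group 1 and all type 2 observations fit into group 2. Place them there, and fill the remaining places with type 0, using only the types to decide the placement. This is a permitted allocation, because the types can be drawn from their conditional law given the data. We condition on the event that the placement succeeds, which at most doubles any risk.

Let $\Xi$ collect the types, the covariates and all random seeds of the protocol. Its law does not depend on $(m_1,m_2)$. Given $\Xi$, the responses are independent and the protocol is deterministic.

**Step 3 (information).** Suppose that, given $\Xi$, each response has mean $\pm\chi\{F_u(X_i)\}$ or a mean that does not depend on $u$. Let $Q_u$ be the conditional law of the transcript, and let $I(u)$ be its Fisher information matrix. Write
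$$H^2(Q,Q')=\sum_\pi\{Q(\pi)^{1/2}-Q'(\pi)^{1/2}\}^2,$$
so that total variation distance is at most $H$.

Let $u^{aj}$ be $u$ with coordinate $(a,j)$ resampled, and put $\delta_{aj}=EH^2(Q_u,Q_{u^{aj}})$. The expectation includes $\Xi$. The derivative of the vector $Q_u^{1/2}$ in $u_{aj}$ has squared norm $I_{aj,aj}(u)/4$. Integrating over $[-\tau,\tau]$ and using the Cauchy–Schwarz inequality gives $\delta_{aj}\le\tau^2EI_{aj,aj}(u)$. Lemmas 1 and 2 now yield
$$\sum_{a,j}\delta_{aj}\le C\tau^2BM\,(n/J+D\log N)=Cc_1^2\,\Gamma.\tag{A.1}$$
The constant $C$ does not depend on $c_1$.

**Step 4 (parts 1 and 2).** Draw $a$ uniformly from $A$, independently of $u$. Take $m_1=\chi(F_u)$, and let $m_2$ be
$$16\kappa\,\theta_a^\top x-\sum_{b\ne a}F_{u,b}(x)$$
clipped to $[-1,1]$. For good $u$ neither clipping is active, and
$$\mu(x)=2\kappa\,\theta_a^\top x+F_{u,a}(x)/8 .$$
For small $c_1$, the link satisfies (C1) and has derivative at least $\kappa$ everywhere. The pooled law therefore belongs to $\mathcal P^U_\kappa$.

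For a one-round protocol, apply Step 3 to the messages of group 1. Their law $Q_u$ does not depend on $a$. Given $(\Xi,u,a)$, the messages of group 2 are independent of them, with a law that does not involve the block $(u_{aj})_j$. Consequently, when direction $a$ is selected, resampling $u_{aj}$ changes the law of the whole transcript by at most $\delta_{aj}^{1/2}$ in expected total variation.

Define $\hat u_{aj}$ by clipping
$$8\langle\hat\mu-2\kappa\theta_a^\top x,\phi_{aj}\rangle/\|\phi_{aj}\|^2$$
to $[-\tau,\tau]$. If the transcript is generated from $u^{aj}$, then $\hat u_{aj}$ is independent of $u_{aj}$, so its mean squared error is at least $\tau^2/3$. The loss is at most $4\tau^2$. For the actual transcript it follows that
$$E\{(\hat u_{aj}-u_{aj})^2\,1(u\text{ good})\mid a\}\ge\tau^2\big(1/3-4\delta_{aj}^{1/2}-4/N\big).$$

If $\Gamma\le3DJ$, then (A.1) bounds the average of the $\delta_{aj}$ by $3Cc_1^2$. For small $c_1$, the right side therefore averages to at least $\tau^2/6$. For good $u$, the orthogonality in Lemma 1 gives
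$$\|\hat\mu-\mu\|^2\ge\frac{\int\psi^2}{64J}\sum_j(\hat u_{aj}-u_{aj})^2 .$$
The maximal risk is thus at least a constant times $\tau^2$, which proves part 1.

If $D=1$, then $a$ is fixed, and Step 3 applies to the whole transcript of any interactive protocol. The same calculation proves part 2.

**Step 5 (part 3).** Take $m_1=\chi(F_u)$ and $m_2=-\chi(F_v)$. Let $Q_{u,v}$ be the law of the whole transcript given $\Xi$. The inputs that produce a given transcript form a product set. Hence $Q_{u,v}(\pi)=\alpha_u(\pi)\beta_v(\pi)$, with one nonnegative factor for each group.

Multiply the inequality $\alpha_u+\alpha_v\ge2(\alpha_u\alpha_v)^{1/2}$ by $(\beta_u\beta_v)^{1/2}$ and sum over $\pi$. This gives
$$H^2(Q_{u,u},Q_{u,v})+H^2(Q_{v,u},Q_{v,v})\le2H^2(Q_{u,u},Q_{v,v}),\tag{A.2}$$
which is the Pythagorean lemma of Bar-Yossef et al. (2004).

Apply Step 3 to $Q_u=Q_{u,u}$. Draw $a$ uniformly, and obtain $v$ from $u$ by resampling the whole block $a$. The Efron–Stein inequality, applied to each $Q_u(\pi)^{1/2}$ as a function of that block, gives
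$$EH^2(Q_{u,u},Q_{v,v})\le D^{-1}\sum_{a,j}\delta_{aj}\le 3Cc_1^2,$$
where we used $\Gamma\le3D$. Let $T$ be the total variation distance between $Q_{u,u}$ and $Q_{u,v}$. By (A.2), $ET=O(c_1)$.

Under $(u,u)$ the regression function is zero. Under $(u,v)$, with both vectors good, it is $\mu_1=F_{u-v,a}/8$. Both laws belong to $\mathcal P^U$. Since $\|\hat\mu\|^2+\|\hat\mu-\mu_1\|^2\ge\|\mu_1\|^2/2$, the two conditional risks sum to at least $\|\mu_1\|^2(1-T)/2$.

Finally, $E\|\mu_1\|^2=\tau^2\int\psi^2/96$, while $\|\mu_1\|^2\le\tau^2\int\psi^2/16$ always. Hence
$$E\{\|\mu_1\|^2(1-T)\,1(u,v\text{ good})\}\ge\tau^2\Big(\int\psi^2\Big)\Big(\frac1{96}-\frac{ET+2/N}{16}\Big)\gtrsim\tau^2$$
for small $c_1$. This proves part 3. ∎

### A.2 Proof of Theorem 1

**Proof of (a).** Take
$$J=\Big\lceil\max\big\{(NB\log N)^{1/(2s+q+1)},\,(MB\log N)^{1/(2s+1)}\big\}\Big\rceil,\qquad D=\lfloor J^{q-1}/\log N\rfloor .$$
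For large $N$, these satisfy the hypotheses of Proposition A, and $D\ge J^{q-1}/(2\log N)$. Moreover,
$$\frac{\Gamma}{DJ}\le\frac{2NB\log N}{J^{2s+q+1}}+\frac{MB\log N}{J^{2s+1}}\le3 .$$
Part 1 gives the risk bound. If that bound is $O(\rho^2)$, then $B\log N\gtrsim\min(J_N^q,n)$. This minimum equals $\min(J_N^p,n)$, because $J_N^{2s+1}\ge n$.

**Proof of (b).** If $J_N^p\le n$, apply Lemma 4 to the cubes of side $h$, with $\delta=h$. Otherwise send the rounded data, minimize the residual sum of squares over $\mathcal N$, and apply Lemma 3(c).

**Approximation spaces.** The following notation is used here and in Appendix A.4. For an integer $J$, let $\mathcal W$ be the space of piecewise polynomials of degree at most $\nu$ on the cubes of side $1/J$. Let $\Omega$ be a $(1/J)$-net of the sphere with $|\Omega|\lesssim J^{p-1}$.

For $\omega\in\Omega$, group the cubes according to $\lfloor J\omega^\top c\rfloor$, where $c$ is the center of the cube. Let $V_\omega\subset\mathcal W$ consist of the functions that equal a single polynomial on each group. Then $\dim V_\omega\lesssim J$.

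Choose $\omega_*\in\Omega$ within $1/J$ of $\theta$. On each of its groups, $\theta^\top x$ varies by $O(1/J)$. Taylor expansion of $g$ gives
$$\mu_*\in V_{\omega_*}\quad\text{with}\quad\sup|\mu-\mu_*|\lesssim J^{-s}.\tag{A.3}$$
We write $P_W$ for the orthogonal projection onto a subspace $W$ of $L^2[0,1]^p$.

**Proof of (c).** We give one protocol for each term of the minimum.

*Subsampling.* Retain each observation independently with probability $\varpi=\min\{1,cB/(n\log N)\}$, and send those retained. Since $B\ge J_N$, Chernoff's inequality shows that, with probability $1-O(1/N)$, every machine stays within its budget and at least $\varpi N/2$ observations are retained.

The retention coins are independent of the data and the allocation. Given their number, the retained observations therefore form an independent sample from the pooled law. Apply Lemma 3(c) to a net of radius $(\varpi N)^{-s/(2s+1)}$. The risk is $O\{(\varpi N)^{-2s/(2s+1)}\}$, which gives the second term.

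*Sketching.* Put $k=\lfloor cB/\log N\rfloor$ and $J=\lfloor\min\{J_N,(NB)^{1/(2s+p+1)}\}\rfloor$. Since $N\le B^{2s+1}$ and $p\ge2$, we have $J/k\to0$. Also $J\ge\log N$.

Define $z\in\mathcal W$ by $\langle z,v\rangle=N^{-1}\sum_iY_iv(X_i)$ for all $v\in\mathcal W$. Let $S$ be a shared Gaussian map with $k$ rows, as in Lemma 3(d). The machines send their contributions to $Sz$. The central machine minimizes $|Sz-Sv|$ over $v\in\bigcup_\omega V_\omega$, obtaining $\hat\mu\in V_{\hat\omega}$.

Put $e=z-\mu_*$, $\Delta=\hat\mu-\mu_*$ and $W_\omega=V_\omega+V_{\omega_*}$. Minimality gives $|S\Delta|^2\le2(Se)^\top S\Delta$, apart from rounding. Given the data, apply Lemma 3(d) to every space $W_\omega+\mathrm{span}(e)$. With probability $1-O(1/N)$,
$$\|\Delta\|\lesssim\max_\omega\|P_{W_\omega}e\|+(J/k)^{1/2}\|e\|+N^{-2}.$$

The vector $z-P_{\mathcal W}\mu$ is an average of $N$ independent centered vectors. Each has norm $O(J^{p/2})$ and variance at most one in every unit direction. Together with (A.3), this gives $E\|e\|^2\lesssim J^{-2s}+J^p/N$. Lemma 3(e) and a union bound also give, with probability $1-O(1/N)$,
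$$\max_\omega\|P_{W_\omega}e\|^2\lesssim J^{-2s}+\frac{J\log N}{N}+\frac{J^p(\log N)^2}{N^2}.$$
Since $p\le 2s+1$, we have $J^p\lesssim N$. The risk is therefore at most a constant times
$$J^{-2s}+\frac{J(\log N)^2}{N}+\frac{J^{p+1}}{Nk}\lesssim(\log N)^2J^{-2s}.$$
This gives the first term. ∎

### A.3 Proof of Theorem 2

For the converse, apply part 2 of Proposition A with
$$J=\big\lceil\max\{(NB)^{1/(2s+2)},(MB\log N)^{1/(2s+1)}\}\big\rceil .$$
The global rate forces $J\gtrsim J_N$, which is the stated condition on $B$.

For the upper bound, the raw data can be sent if $n\le J_N$. It remains to analyze the protocol of Section 3.1. Each of its rounds costs $O(J_N\log N)$ bits.

**Step 1 (identification).** By (C1) and (C3), the cube contains a ball $\mathbb B$ of constant radius $r_0$ on which $g'(\theta^\top x)$ has constant sign and absolute value at least $\kappa/2$. Choose $r=r_0/(\sqrt p+2)$.

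Let $\tilde\mu(x)=\tilde g(\tilde\theta^\top x)$ be any candidate, and let $\sigma$ be the length of the projection of $\theta$ onto $\tilde\theta^\perp$. Then $\min_\pm|\theta\pm\tilde\theta|\le\sqrt2\,\sigma$. We claim that
$$\sigma\lesssim\|\tilde\mu-\mu\|\qquad\text{and}\qquad\sigma\lesssim\epsilon,\tag{A.4}$$
where $\epsilon$ is the supremum of $|\tilde\mu-\mu|$ on the lines used in the first round.

For the first bound, take a unit vector $v\perp\tilde\theta$ with $|\theta^\top v|=\sigma$. On every chord of $\mathbb B$ parallel to $v$, the function $\tilde\mu$ is constant. The function $\mu$ is monotone there, with slope at least $\kappa\sigma/2$ in absolute value. Integrating over the chords proves the bound.

For the second, let $i$ maximize $|\tilde\theta_i|$. Put $b_j=e_j-(\tilde\theta_j/\tilde\theta_i)e_i$ for $j\ne i$, where $e_1,\dots,e_p$ is the standard basis. Let $x_0\in r\mathbb Z^p$ be nearest to the center of $\mathbb B$. The points $x_0$ and $x_0+rb_j$ lie in $\mathbb B$ and on the lines, and $\tilde\mu$ takes the same value at all of them. Hence $(\kappa/2)r|\theta^\top b_j|\le2\epsilon$. Since $v=\sum_{j\ne i}v_jb_j$, the second bound follows.

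**Step 2 (first round).** Apply Lemma 3(a) and (b) to the polynomials on each cube of side $w$. With probability $1-O(1/N)$, every least squares fit differs from the Taylor polynomial of $\mu$ by
$$O\{w^{s+p/2}+(\log N/N)^{1/2}\}$$
in $L^2$ on its cube. For polynomials of fixed degree on such a cube, the supremum norm is at most $Cw^{-p/2}$ times the $L^2$ norm. The fits therefore have uniform error $O(\epsilon_1)$, where $\epsilon_1=(\log N/N)^{s/(2s+p)}$.

Some element of $\mathcal N$ is uniformly within $O(\rho)$ of $\mu$, and $\rho\le\epsilon_1$. The selected element is thus within $O(\epsilon_1)$ of $\mu$ on the lines. By (A.4), $|\hat\theta-\theta|\lesssim\epsilon_1$, after replacing $(g,\theta)$ by $(g(-\,\cdot),-\theta)$ if necessary.

**Step 3 (later rounds).** Use (1) with the resolutions
$$\delta_1=\max(h,C\epsilon_1),\qquad\delta_{t+1}=\max(h,C\delta_t^s).$$
Suppose that $|\hat\theta-\theta|+\rho\le\delta_t$ before the round at resolution $\delta_t$. This holds for $t=1$ by Step 2. Then $\Theta$ contains the net point nearest to $\theta$. For every direction in $\Theta$, the index varies by $O(\delta_t)$ on each slab.

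There are only polynomially many possible values of $\hat\theta$. Lemma 4 therefore applies even though the slabs depend on the data, and it gives error $O(\delta_t^s)$. By (A.4), the hypothesis holds again with $\delta_{t+1}$, for a suitable sign of $\theta$.

Since $s>1$, the sequence reaches $h$ after a number of steps that depends only on $(s,p)$. The round at resolution $h$ has error $O(\rho)$. If $p<s(2s-1)$, then $s/(2s+p)>1/(2s+1)$. In that case $\delta_1=h$, and two rounds suffice. ∎

### A.4 Proof of Theorem 3

**Proof of (a).** Take
$$J=\Big\lceil\max\big\{(NB\log N)^{1/(2s+q)},\,(MB\log N)^{1/(2s)}\big\}\Big\rceil,\qquad D=\lfloor J^{q-1}/\log N\rfloor .$$
Since $s>1$, we have $J\le N$ for large $N$. Also,
$$\Gamma/D\le 2NB(\log N)J^{-2s-q}+MB(\log N)J^{-2s}\le3 .$$
Part 3 of Proposition A gives the risk bound. If that bound is $O(\rho^2)$, then $B\log N\gtrsim\min(J_N^{q-1},n/J_N)=\min(J_N^p,n)/J_N$.

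**Proof of (b).** Use the spaces of Appendix A.2 with $J=J_N$. Write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical inner product and norm. For $v\in\mathcal W$, define the residual $r(v)\in\mathcal W$ by
$$\langle r(v),v'\rangle=\langle Y-v,v'\rangle_N\quad\text{for all }v'\in\mathcal W.$$
It is a sum of vectors that the machines can compute locally.

**Step 1 (protocol).** The protocol alternately enlarges and prunes a subspace, as in greedy sparse recovery (Needell and Tropp, 2009). It maintains a subspace $W$ and an estimate $v\in W$, starting from $W=\{0\}$. One *move* has two parts.

1. Draw a fresh shared Gaussian map $S$ with $\lceil C\log N\rceil$ rows. The machines send their contributions to $SP_{W+V_\omega}r(v)$ for every $\omega\in\Omega$. Let $\hat\omega$ maximize the length of this vector.
2. The machines send their contributions to $d=P_{W+V_{\hat\omega}}r(v)$. Replace $W$ by $W+V_{\hat\omega}$ and $v$ by $v+\gamma d$, where $\gamma$ is a constant chosen below.

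A *phase* consists of a constant number $t_0$ of moves, followed by pruning. Pruning replaces $v$ by a nearest point of $\bigcup_\omega V_\omega$, and replaces $W$ by a space $V_\omega$ containing that point. We run $\lceil\log_2N\rceil$ phases.

The space $W$ always has dimension $O(J)$. Each machine thus sends $O(J^{p-1}\log N)$ numbers per move, and $O\{J^{p-1}(\log N)^3\}$ bits in total.

**Step 2 (a good event).** Since $p<2s+1$, we have $Nh^p/\log N\to\infty$. By Lemma 3 and (A.3), the following statements hold together with probability $1-O(1/N)$.

- For all $v'\in\mathcal W$, we have $c_2\|v'\|^2\le\|v'\|_N^2\le C_2\|v'\|^2$.
- For all $v'$ in any sum of at most $t_0+2$ spaces $V_\omega$, we have $|\langle Y-\mu_*,v'\rangle_N|\le C_3\rho\|v'\|$.
- Every sketched length is within a factor of two of the true length.

The second statement uses a union bound over polynomially many spaces of dimension $O(J)$. Only $C_3$ depends on $t_0$. Set $\gamma=1/C_2$.

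**Step 3 (contraction).** Consider one move, and put $\Delta=\mu_*-v\in W+V_{\omega_*}$. Then
$$\langle r(v),\Delta\rangle=\|\Delta\|_N^2+\langle Y-\mu_*,\Delta\rangle_N\ge c_2\|\Delta\|^2-C_3\rho\|\Delta\|.$$
It follows that $\|P_{W+V_{\omega_*}}r(v)\|\ge c_2\|\Delta\|-C_3\rho$. By the choice of $\hat\omega$,
$$\|d\|\ge(c_2\|\Delta\|-C_3\rho)/4 .$$
Also,
$$\langle\Delta,d\rangle_N=\|d\|^2-\langle Y-\mu_*,d\rangle_N\ge\|d\|^2-C_3\rho\|d\|.$$
Combining these bounds gives
$$\|\Delta-\gamma d\|_N^2\le\|\Delta\|_N^2-\gamma\|d\|^2+2\gamma C_3\rho\|d\|\le(1-c)\|\Delta\|_N^2+C\rho^2 .$$
Here $c>0$ depends only on $c_2$ and $C_2$. Rounding errors are absorbed in $C\rho^2$.

We can therefore choose $t_0$ so that $t_0$ moves reduce $\|\Delta\|$ to at most $\|\Delta\|/4+C\rho$. Pruning at most doubles the error, because $\mu_*\in\bigcup_\omega V_\omega$. Each phase thus maps an error $x$ to at most $x/2+C\rho$. The initial error is $O(1)$, so the final error is $O(\rho)$. Together with (A.3), this proves the theorem. ∎

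## B Useful Lemmas and Their Proofs

The first lemma is an elementary analogue of the upper frame bound for ridgelets (Candès, 1999). Let $\phi(x)=(\phi_{aj}(x))\in\mathbb R^{DJ}$. Let $\lambda_m$ be the largest eigenvalue of $\sum_i\phi(X_i)\phi(X_i)^\top$, where the sum is over the observations on machine $m$.

**Lemma 1.** *For fixed $a$, the functions $\phi_{aj}$ are orthogonal, with $\|\phi_{aj}\|^2=J^{-1}\int\psi^2$. For every $u$, we have $\|F_u\|^2\lesssim|u|^2/J$. Under the allocation of Appendix A.1,*
$$E\lambda_m\lesssim n/J+D\log N .$$

**Proof.** The first claim follows by integrating $x_1$ over one period.

The $k$th Fourier coefficient of $\sum_ju_{aj}\psi_j$ is
$$c_a(k)=J^{-1}\hat\psi(k/J)\,U_a(k),\qquad U_a(k)=\sum_ju_{aj}e^{-2\pi ijk/J},$$
and $c_a(0)=0$. Parseval's identity in $x_1$ gives
$$\|F_u\|^2=\sum_{k\ne0}\int_{[0,1]^{p-1}}\Big|\sum_ac_a(k)e^{2\pi ika^\top x'/J}\Big|^2dx' .$$
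The $k$th integrand has period $J/|k|$ in each coordinate. Cover $[0,1]$ by whole periods, of total length at most $1+J/|k|$. By orthogonality over whole periods, the integral is at most $(1+J/|k|)^{p-1}\sum_a|c_a(k)|^2$.

Smoothness and the vanishing moments imply
$$|\hat\psi(t)|^2(1+1/|t|)^{p-1}\lesssim(1+t^2)^{-1}.$$
The sum of $(1+k^2/J^2)^{-1}$ over any residue class modulo $J$ is bounded. Moreover, $U_a$ is $J$-periodic and $\sum_{k=0}^{J-1}|U_a(k)|^2=J\sum_ju_{aj}^2$. The second claim follows.

The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that independent positive semidefinite $d\times d$ matrices $Z_i$ of norm at most $b$ satisfy
$$E\lambda_{\max}\Big(\sum Z_i\Big)\le(e-1)\lambda_{\max}\Big(\sum EZ_i\Big)+b\log d .$$
The covariates on a machine are independent and uniform, and $|\phi(x)|^2\le D$. The last claim follows from the second, since $DJ\le N^p$. ∎

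The next bound is of the type established by Barnes, Han and Özgür (2020).

**Lemma 2.** *In Step 3 of Appendix A.1, $\operatorname{tr}I(u)\le8B\sum_m\lambda_m$.*

**Proof.** Condition on $\Xi$. The score of the responses on machine $m$ is $S_m=\sum_i\zeta_i\phi(X_i)$, where the $\zeta_i$ are independent, centered and bounded by $2$. For every unit vector $v$, Hoeffding's lemma gives $E\exp(tv^\top S_m)\le\exp(2t^2\lambda_m)$. For an event $G$ of positive probability, Jensen's inequality then gives
$$t\,v^\top E(S_m\mid G)\le2t^2\lambda_m+\log\{1/P_u(G)\}.$$
Suppose $G$ depends only on the responses of machine $m$. Optimizing over $t$ and $v$ yields
$$|\nabla\log P_u(G)|^2=|E(S_m\mid G)|^2\le8\lambda_m\log\{1/P_u(G)\}.\tag{B.1}$$

A transcript corresponds to a product event $G_1\times\dots\times G_M$. The factor $P_u(G_m)$ is the product of the conditional probabilities of the bits written by machine $m$, each given all earlier bits.

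The conditional scores of successive bits are martingale differences, and each writer is determined by the past. Hence the random vectors $\nabla\log P_u(G_m)$ are orthogonal for different $m$. Also, $E\log\{1/P_u(G_m)\}$ is the expected sum of the conditional entropies of at most $B$ bits, so it is at most $B\log 2$. Summing (B.1) over $m$ proves the lemma. ∎

**Lemma 3.** *Assume (C2), and put $\varepsilon_i=Y_i-\mu(X_i)$.*

*(a) Suppose $1/w$ is an integer and $Nw^p\ge C\log N$. With probability at least $1-N^{-2}$, we have $\|v\|_N\asymp\|v\|$ for all piecewise polynomials $v$ of degree at most $\nu$ on the cubes of side $w$.*

*(b) Let $W$ be a fixed function space of dimension $d$. With probability at least $1-2e^{-t}$,*
$$|\langle\varepsilon,v\rangle_N|\lesssim\{(d+t)/N\}^{1/2}\|v\|_N\quad\text{for all }v\in W.$$

*(c) Let $\mathcal G$ be a finite class of functions bounded by a constant. Consider an independent sample of size $N'\le N$. With probability at least $1-N^{-2}$, whenever the empirical mean squared loss of $v\in\mathcal G$ exceeds that of $v'\in\mathcal G$ by at most $1/N$,*
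$$\|v-\mu\|^2\lesssim\|v'-\mu\|^2+\log(N|\mathcal G|)/N' .$$

*(d) Let $S$ have $k$ rows, with independent $N(0,1/k)$ entries in an orthonormal basis. Let $W$ be a fixed subspace of dimension $d$, with $d+t\le k$. With probability at least $1-2e^{-t}$,*
$$|(Sv)^\top Sv'-\langle v,v'\rangle|\lesssim\{(d+t)/k\}^{1/2}\|v\|\,\|v'\|\quad\text{for all }v,v'\in W.$$

*(e) Let $Z_i$ be independent centered vectors in a Hilbert space, of norm at most $b$. With probability at least $1-2e^{-t}$,*
$$\Big\|\sum Z_i\Big\|\lesssim\Big(t\sum E\|Z_i\|^2\Big)^{1/2}+bt .$$

**Proof.** For (a), apply the matrix Chernoff tail bounds (Tropp, 2015, Theorem 5.1.1) on each cube. The vector of orthonormal polynomials on a cube has squared length $O(w^{-p})$. Its population Gram matrix has eigenvalues in $[1/\bar f,\bar f]$. A union bound over the cubes completes the argument.

For (b), condition on the covariates. Apply Hoeffding's inequality on a $1/2$-net of the empirical unit sphere of $W$, which has at most $5^d$ points.

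For (c), the variable $\ell_v=\{Y-v(X)\}^2-\{Y-\mu(X)\}^2$ is bounded. It satisfies $E\ell_v\asymp\|v-\mu\|^2$ and $E\ell_v^2\lesssim E\ell_v$. By Bernstein's inequality, its empirical mean differs from $E\ell_v$ by at most $E\ell_v/2+C\log(N|\mathcal G|)/N'$, simultaneously for all $v\in\mathcal G$. Comparing $v$ with $v'$ gives the claim.

Part (d) follows from Theorem 4.6.1 of Vershynin (2018). Part (e) is the Bernstein inequality of Pinelis (1994). ∎

**Lemma 4.** *Assume (C1)–(C2). Fix a family of polynomially many pairs $(\mathcal C,\Theta)$, each with polynomially many cells. With probability at least $1-N^{-2}$, the following holds for all of them. Suppose that $h\le\delta\le1$, that $\Theta$ contains a net point within $\rho$ of $\theta$, and that $\tilde\theta^\top x$ varies by $O(\delta)$ on each cell for every $\tilde\theta\in\Theta$. Then the output of $\mathrm{Fit}(\mathcal C,\Theta)$ satisfies*
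$$\|\hat g(\hat\theta^\top\cdot)-\mu\|\lesssim\delta^s .$$
*The step costs $O(|\mathcal C|\log N)$ bits per machine.*

**Proof.** Let $\mathcal G$ contain the piecewise Taylor polynomials of all candidates, for all partitions in the family. These functions and their coefficients are bounded, and $\log|\mathcal G|\lesssim J_N$. The rounded moments determine their empirical losses to within $1/(2N)$, apart from a common additive term.

Under the hypotheses, each candidate with direction in $\Theta$ is uniformly within $O(\delta^s)$ of its piecewise polynomial. One such candidate is within $O(\rho)$ of $\mu$. Lemma 3(c) bounds the squared error by
$$O(\delta^{2s}+\rho^2+J_N/N)=O(\delta^{2s}).$$
Each cell has a bounded number of moments, which gives the cost. ∎
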